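# Paying Only for the Front in Multi-Objective Reinforcement Learning: A Library-Aided Weighted-Chebyshev Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MOCHA algorithm of Hairi et al. explores trade-offs in multi-objective reinforcement learning (MORL) by spending $\tilde O(\epsilon^{-2})$ samples on every weight vector. We show that the total cost can instead depend on the size of the unknown Pareto-stationarity front. Our algorithm, **L**ibrary-**A**ided **T**chebycheff search with **T**rajectory r**E**use (LATTE), serves any set of weights, including all of them. Each weight receives an $\epsilon$-Pareto-stationary policy that nearly satisfies its Chebyshev optimality conditions and is nearly the best returned policy for that weight. There is no critic error floor and no dependence on the smallest weight. With $d$ policy parameters, LATTE uses $\tilde O(d\ell\epsilon^{-3/2})$ samples, where $\ell$ is a length of the front that need not be known. A $k$-dimensional front therefore costs $\tilde O(d\epsilon^{-1-k/2})$ samples, with only logarithmic dependence on the number of objectives. We also give dimension-free versions, and we prove that the product $\ell\epsilon^{-3/2}$ is optimal up to logarithms.

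## I. Introduction

A video platform may track dozens of signals, such as clicks, shares, viewing time and complaints. A delivery service weighs lateness, fuel use and the workload of every courier. In such systems, the decision-maker wants to see the available trade-offs before committing to one. Many signals move together, however, so the trade-offs that actually exist can be far fewer than the ways of weighting the signals.

MORL models this situation by a vector $\mathbf J(\theta)\in\mathbb R^M$ of expected returns of a policy $\pi_\theta$. These returns are generally non-concave in $\theta$. Hairi et al. [1] therefore proposed to explore the Pareto-stationarity front (PSF), which consists of the returns of policies with no common ascent direction. Their MOCHA algorithm is run once for each weight $p$ of a weighted-Chebyshev (WC) scalarization. Their main theorem bounds the expected squared stationarity residual, after $T$ iterations with batch size $B$ and momentum coefficients $\eta_t$, by

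$$O\Big(\frac1T\Big(1+\frac{2\sum_t\eta_t}{p_{\min}^2}\Big)\Big)+O\Big(\frac1B\Big)+O(\text{critic estimation error})+O(\zeta_{\rm approx}).$$

This gives $\tilde O(\epsilon^{-2})$ samples per weight, up to the critic's approximation error $\zeta_{\rm approx}$. The conclusion does not tie the output to $p$, and it does not compare different runs. Moreover, a grid of weights with spacing $\sqrt\epsilon$ costs $\tilde O(\epsilon^{-(M+3)/2})$ samples, however small the front is.

In this paper, we propose LATTE, whose cost adapts to the front. Its design rests on three observations:

(i) Trajectories of one policy evaluate all nearby policies, for all weights at once.

(ii) A search that starts from the best policy found so far needs new trajectories only if it improves on every earlier policy.

(iii) Such an improvement ends at a point of the front that is far from all earlier points, and a small front has few such points.

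For example, suppose the front is connected and has $K$ distinguishable points. For fixed $d$, LATTE then serves all weights with $\tilde O(\epsilon^{-3/2}+K\epsilon^{-1})$ samples. The second term has the order of evaluating $K$ policies separately.

**Main Challenges:** First, one dataset must support very many adaptive searches, and every new sample must be charged to the front instead of to a weight. Second, a lower bound must hold against a learner that knows the policy class and reuses samples freely. We have to hide many independent long searches in one policy class with a bounded score, while keeping the front small.

## II. Related Work

This section reviews the closest results and the origins of our tools.

In multi-objective optimization, the multiple-gradient descent algorithm (MGDA) is due to [2], and descent along nearly active gradients is a classical minimax method [3]. WC scalarization and MGDA were combined in [4]. For one stochastic max-type objective, [5] uses $O(\epsilon^{-5/2})$ function samples, under a stricter criterion than ours. Path-following over weights was analyzed for strongly convex objectives in [6], and uniform traversal of a front is studied in [7].

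In MORL, [1] extends the actor-critic method of [8]. For one smooth objective, recursive variance reduction [9] already gives the exponent $\epsilon^{-3/2}$ [10]–[12], so we do not claim that exponent as new. Applied to $n$ linear scalarizations, those methods pay it $n$ times. The lower bounds of [12] concern a black-box model that hides states and actions, whereas ours concerns ordinary interaction with an MDP. Global guarantees are known for many preferences in tabular MDPs [13], [14], at a cost that grows with the numbers of states and actions. A single concave scalarization is treated in [15].

Archives and warm starts are familiar from Pareto local search [16], $\epsilon$-dominance archiving [17] and deep MORL [18]. To our knowledge, sample complexity for general policy classes has not been bounded by the geometry of the PSF. Our estimators adapt [9]–[11] and uniform importance sampling [19]. Our charging argument follows the analysis of greedy Steiner trees [20]. The lower bound borrows gated chains from [21] and a tree embedding from [22].

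## III. MORL Problem Formulation

**1) Multi-Objective Markov Decision Process (MOMDP):** As in [1], the state and action spaces are finite. Objective $i\in[M]$ has rewards $r^i(s,a)\in[0,r_{\max}]$ and discount factor $\gamma^i\le\gamma<1$. The policy $\pi_\theta(a|s)$ is positive and continuously differentiable in $\theta\in\mathbb R^d$, with score $\psi_\theta=\nabla_\theta\log\pi_\theta$. For a given initial distribution $\rho$, let

$$J^i(\theta)=\mathbb E\Big[\sum_{t\ge1}(\gamma^i)^t r^i(s_t,a_t)\Big],\qquad \nabla\mathbf J=[\nabla J^1,\dots,\nabla J^M].$$

**Assumption 1** ([1]). Every $\pi_\theta$ induces an irreducible and aperiodic state chain.

A sample is one transition. We allow restarts from $\rho$, as does the sampler for the discounted visitation measure in [23]. Assumption 1 is needed only if restarts are unavailable. One then draws a state from $\rho$ and follows the initial policy $\pi_{\theta_1}$ until it reaches that state. The expected cost per restart is at most that policy's largest expected hitting time, which is independent of $\epsilon$ and the weights but grows with the state space.

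**2) Learning Objective and Solution Concepts:** The formulation in [1] permits any upper bounds $J^i_{\rm ub}$ on the returns. We choose them so that

$$F^i(\theta):=J^i_{\rm ub}-J^i(\theta)\in[1,U].$$

For instance, $J^i_{\rm ub}=U=1+r_{\max}/(1-\gamma)$ works. Rescaling a weight does not change its WC minimizers, so we take weights in $\mathcal W=\{p\in[0,1]^M:\max_ip_i=1\}$. Zero entries are allowed. Let $\Delta_M$ be the probability simplex, and put

$$W_p(\theta)=\max_ip_iF^i(\theta),\qquad \nu=\sqrt\epsilon,\qquad \epsilon\in(0,1).$$

Distances between weights or between returns are in $\ell_\infty$. Other norms are Euclidean.

**Definition 1** ($\epsilon$-Solution). A parameter $\theta$ is an $\epsilon$-solution for $p$ if there is $\lambda\in\Delta_M$ such that

1. $\|\nabla\mathbf J(\theta)\lambda\|^2\le\epsilon$;
2. $p_iF^i(\theta)\ge W_p(\theta)-\nu$ whenever $\lambda_i>0$;
3. $W_p(\theta)\le W_p(\theta_1)+\nu$.

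Condition 1 is the $\epsilon$-Pareto stationarity of [1]. Conditions 1 and 2 together are approximate KKT conditions for minimizing $W_p$. Condition 3 excludes stationary policies that are worse than the initial one.

**Definition 2** ($\epsilon$-Front). An $\epsilon$-front for $\mathcal P\subseteq\mathcal W$ assigns to each $p\in\mathcal P$ an $\epsilon$-solution $\theta_p$, such that

$$W_p(\theta_p)\le W_p(\theta_{p'})+\nu\qquad\text{for all }p,p'\in\mathcal P.$$

In particular, no returned policy beats another by more than $U\nu$ in every objective.

## IV. LATTE: Algorithm Design and Theoretical Results

Section IV-A collects two tools, Section IV-B builds the algorithm, and Section IV-C states the guarantees. Proofs are in the appendices.

### A. Preliminaries for LATTE

**1) Off-Policy Returns and Gradients:** A rollout is a trajectory of length $H$ started from $\rho$. For a rollout of $\pi_{\bar\theta}$, define

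$$X^i_\theta=\prod_{t=1}^H\frac{\pi_\theta(a_t|s_t)}{\pi_{\bar\theta}(a_t|s_t)}\cdot\Big(\sum_{t=1}^H(\gamma^i)^tr^i(s_t,a_t)\Big)\cdot\Big(1,\ \sum_{t=1}^H\psi_\theta(s_t,a_t)\Big)\in\mathbb R^{1+d}.$$

By the likelihood-ratio identity, $\mathbb EX^i_\theta$ is the $H$-step truncation of $Y^i(\theta):=(J^i(\theta),\nabla J^i(\theta))$.

**2) Dimension-Free Concentration:**

**Lemma 1** ([24, Theorem 3.5]). If martingale differences in a Euclidean space satisfy $\|D_j\|\le c_j$, then $\Pr(\|\sum_jD_j\|\ge s)\le2\exp\big(-s^2/(2\sum_jc_j^2)\big)$.

### B. The LATTE Algorithm Framework

The parameters $H,R,m,\alpha,\omega,\bar L$ are set in Section IV-C. First, partition $[0,1]^M$ into a grid of cubes of side at most $\nu/(4U)$, and keep one weight from each cube that meets $\mathcal P$. Call the resulting set $\mathcal P'$. Its size $n$ satisfies $n\le\min\{|\mathcal P|,\lceil4U/\nu\rceil^M\}$.

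**Step 1) Active-Set MGDA in the Actor Component:** Hats denote estimates. At the current $\theta$, form the set

$$I=\{i:\ p_i\hat F^i\ge\hat W_p-\nu/4\}.$$

Let $u$ be the minimum-norm point in the convex hull of $\{\widehat{\nabla J^i}:i\in I\}$. If $\|u\|\le\nu/4$, the actor *stops*. Otherwise it moves to $\theta+\alpha u/\|u\|$.

An *epoch* repeats this rule at iterates $\theta^{(0)},\theta^{(1)},\dots$ until the actor stops or has made $m$ moves. In the second case the epoch is *complete*. An epoch travels a distance of at most $m\alpha=R$.

**Step 2) Reusable Datasets in the Evaluation Component:** Each epoch reads one *dataset* of independent rollouts of a policy $\pi_{\bar\theta}$. We call $\bar\theta$ its center. Any one of three estimators of $Y^i(\theta^{(t)})$ may be used.

- *Net.* The dataset has $B$ rollouts. Fix a minimal $\omega/(4\bar L)$-net of the ball of radius $2R$ about $\bar\theta$. Average $X^i$ at the net point nearest to $\theta^{(t)}$.
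- *Split.* The dataset has $m$ batches of size $B$. Average $X^i_{\theta^{(t)}}$ over batch $t$.
- *Recursive.* Batch $0$ has size $B$ and gives the average of $X^i_{\theta^{(0)}}$. For $1\le t<m$, add to the previous estimate the average of $X^i_{\theta^{(t)}}-X^i_{\theta^{(t-1)}}$ over batch $t$, of size $\lceil B/m\rceil$.

**Step 3) The Library:** To *register* $\bar\theta$, draw a dataset centered at it. Then add $\bar\theta$ to a library $\mathcal L$, together with that dataset and its estimated return.

The net estimator also has an *exhaustive mode*. In this mode, registration additionally adds a finite $(\omega/\bar L)$-net of the ball of radius $R$ about $\bar\theta$. All these points share the same dataset.

> **Algorithm 1: LATTE**
>
> 1. Register $\theta_1$.
> 2. For each $p\in\mathcal P'$:
>    - Choose $\vartheta\in\mathcal L$ with the least $\hat W_p(\vartheta)$. Run an epoch from $\vartheta$ on its stored dataset.
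>    - While the last epoch was complete, draw a new dataset centered at the current iterate and run another epoch. Call the stopping point $\theta_p$.
>    - If $\hat W_{p'}(\theta_p)\le\min_{\vartheta\in\mathcal L}\hat W_{p'}(\vartheta)-4\omega$ for some $p'\in\mathcal P'$, register $\theta_p$ and restart line 2 from the first weight.
> 3. Give each weight in $\mathcal P$ the policy of its representative in $\mathcal P'$.

### C. Theoretical Performance of LATTE

**Assumption 2** ([1]). There are $C\ge1$ and $L>0$ such that (a) $\|\psi_\theta(s,a)\|\le C$ for all $\theta,s,a$, and (b) every $\nabla J^i$ is $L$-Lipschitz.

The next assumption is used only by the recursive estimator. It holds for log-linear softmax policies with bounded features.

**Assumption 3.** Every $\psi_\theta(s,a)$ is $L_\psi$-Lipschitz in $\theta$.

We set

$$\bar L=1+L+\frac{Cr_{\max}}{(1-\gamma)^2},\quad R=\frac1{2HC},\quad m=\Big\lceil\frac{16\bar LR}{\nu}\Big\rceil,\quad\alpha=\frac Rm,\quad\omega=\frac{\nu R}{128U}.$$

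Here $H$ is the least positive integer with $r_{\max}\sum_{t>H}\gamma^t(1+Ct)\le\omega/4$. Thus $H=O(\log(2/\epsilon))$ and $\omega=\tilde\Theta(\sqrt\epsilon)$. The batch size $B$ is given in (1) in Appendix A.

**Definition 3** (Length of the Front). Let $\Theta_\epsilon$ be the set of $\epsilon$-solutions for weights in $\mathcal P$. Its image $\mathcal F=\mathbf J(\Theta_\epsilon)$ is the part of the approximate PSF relevant to $\mathcal P$. Let $N(\delta)$ be the largest number of members of $\Theta_\epsilon$ whose returns are $\delta$-separated, that is, pairwise at least $\delta$ apart. Define

$$\ell=\sup_{\omega\le\delta\le1}\delta N(\delta).$$

Define $\ell^\circ\le\ell$ in the same way, requiring also that the parameters be pairwise more than $R$ apart.

Our main theorem is the following.

**Theorem 2.** Suppose that Assumption 2 holds. Let $\mathcal P\subseteq\mathcal W$ be nonempty and let $\beta\in(0,1)$. With probability at least $1-\beta$, LATTE returns an $\epsilon$-front for $\mathcal P$ after

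$$\tilde O\big(\kappa\,\min\{n,\ell\}\,\epsilon^{-3/2}\big)$$

samples in total, where

$$\kappa=\begin{cases}d&\text{for the net estimator,}\\ \epsilon^{-1/2}\log(2n)&\text{for the split estimator,}\\ \log(2n)&\text{for the recursive estimator, under Assumption 3.}\end{cases}$$

In exhaustive mode, $\ell$ may be replaced by $\ell^\circ$. The notation $\tilde O$ hides constants depending on $r_{\max},\gamma,C,L,U$ (and $L_\psi$ when used), and powers of the logarithms of $1/\epsilon$, $1/\beta$, $M$ and $\min\{n,\ell\}$.

The algorithm does not know $\ell$, and the bound contains neither $p_{\min}$ nor $\zeta_{\rm approx}$. The split estimator costs at most $\tilde O(n\epsilon^{-2})$, so up to logarithms it is never worse than $n$ runs of MOCHA. Halting at this budget with $\beta=\epsilon$ also gives expected squared residual $O(\epsilon)$, as the gradients are bounded. The larger gains come from $\ell$.

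**Corollary 3.** Under the conditions of Theorem 2, the following hold for every $\mathcal P$, including $\mathcal P=\mathcal W$. Hidden factors may also depend on $k$.

(a) *Low-dimensional fronts.* If $k\ge1$ and $N(\delta)=\tilde O(\delta^{-k})$ on $[\omega,1]$, the cost is $\tilde O(\kappa\epsilon^{-1-k/2})$. This holds for every $M$ if the discount factors agree and the reward functions span an unknown space of dimension $k$. It always holds with $k=M$.

(b) *Connected fronts.* Suppose that $\mathcal F$ lies in a union of $c$ connected sets, and that this union contains at most $K$ points that are $\omega$-separated. Then the cost is $\tilde O\big(\kappa(c\epsilon^{-3/2}+K\epsilon^{-1})\big)$.

(c) *Regular solution sets.* If $\Theta_\epsilon$ is covered by $O(R^{-k})$ sets of diameter at most $R$, the exhaustive mode costs $\tilde O(d\epsilon^{-3/2})$. An example is a set $\Theta_\epsilon$ lying within $R/4$ of a fixed compact smooth $k$-dimensional manifold.

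By (a), with two objectives and fixed $d$, all weights together cost at most the $\tilde O(\epsilon^{-2})$ that [1] spends on one. We next show that every scale $\delta$ in Definition 3, up to logarithms, can be responsible for the cost.

**Theorem 4.** Fix $M\ge2$. All constants in this statement depend only on $M$. There is a constant $A$ with the following property. Let $A\nu\le\delta\le1$, put $\Lambda=\sqrt{1+\ln(\delta/\nu)}$, and let $\mathcal P=\{p^1,\dots,p^n\}\subseteq\mathcal W\cap[\frac12,1]^M$ be $\delta$-separated. Then there are a policy class, an initial parameter and a family of two-state MOMDPs, differing only in their transition kernels, such that:

(a) Assumptions 1–3 hold, with $\gamma^i=\frac12$ and $r_{\max},C,L,L_\psi,U=O(1)$.

(b) Throughout the family, every $\epsilon$-solution for $p^k$ has return within $O(\Lambda\nu)$ of a fixed point $\mathbf J_k$, and $\|\mathbf J_k-\mathbf J_l\|_\infty=\Theta(\|p^k-p^l\|_\infty)$.

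(c) Suppose that a learner, on every member and for each $k$, returns an $\epsilon$-solution for $p^k$ with probability at least $3/4$. Then its sample budget is $\Omega(n\delta\,\epsilon^{-3/2}/\Lambda^3)$. This holds even if it knows the family and chooses actions arbitrarily.

**Corollary 5.** Fix $M\ge2$, assume $A\nu\le1$, and let $\mathcal Q\subseteq\mathcal W\cap[\frac12,1]^M$ be nonempty. Let $\ell_{\mathcal Q}$ be the supremum of $\delta|\mathcal P|$ over $\delta\in[A\nu,1]$ and $\delta$-separated sets $\mathcal P\subseteq\mathcal Q$. For some such $\mathcal P$, the family of Theorem 4 has $\ell=\tilde O(\ell_{\mathcal Q})$ and requires $\tilde\Omega(\ell_{\mathcal Q}\epsilon^{-3/2})$ samples.

Thus the bound for the recursive estimator is tight up to logarithms. Two grids illustrate Theorem 4:

- Spacing $A\nu$ gives $\Omega(\epsilon^{-1-k/2})$ with $k=M-1$. So the exponent in Corollary 3(a) is optimal for every integer $k\ge1$.
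- Spacing $\epsilon^{1/4}$ with $M=3$ gives a front with only $K=\tilde O(\epsilon^{-1/2})$ distinguishable points, which nevertheless costs $\tilde\Omega(\epsilon^{-7/4})$. So the factor $c$ in Corollary 3(b) cannot be dropped.

## V. Conclusion

We showed that the length of the front governs the sample complexity of Pareto-stationarity exploration, and that LATTE adapts to this length without knowing it. The guarantee is local, and it applies to a Monte Carlo algorithm, not to MOCHA itself. The savings are in samples: running time still grows with $n$, and it is exponential in $d$ in exhaustive mode. We do not claim that the factor $\kappa$ is optimal.

## Appendix A. Proofs of the Upper Bounds

Call a dataset *accurate* if all estimates of all $Y^i$ have error at most $\omega$ in every epoch that could read it. This ranges over all $p\in\mathcal P'$ and all starting points attached to the dataset.

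Let $\bar B=e\,r_{\max}(1+HC+L_\psi)/(1-\gamma)$, with $L_\psi$ read as $0$ unless the estimator is recursive. Let $\mathcal U$ be the size of the net for the net estimator, and $\mathcal U=nm$ otherwise. For the $j$-th dataset drawn, take

$$B=\big\lceil40\bar B^2\omega^{-2}\ln(4j^2M\mathcal U/\beta)\big\rceil.\tag{1}$$

**Lemma 6.** With probability at least $1-\beta$, all datasets are accurate. The $j$-th has $\tilde O(\kappa\epsilon^{-1}\log(2j))$ samples.

*Proof.* The $t$-th term of $J^i$ is at most $r_{\max}\gamma^t$, and its gradient has norm at most $r_{\max}\gamma^tCt$. Hence $Y^i$ is $\bar L$-Lipschitz, and truncation changes it by at most $\omega/4$.

The logarithm of the likelihood ratio is $HC$-Lipschitz in $\theta$. Within $2R$ of the center, the ratio is therefore at most $e$, and $\|X^i_\theta\|\le\bar B$. Under Assumption 3, $X^i_\theta$ is also $HC\bar B$-Lipschitz there.

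Condition on everything that precedes the $j$-th dataset. For the net estimator, fix $i$ and a net point. For the other two, fix $i$, $p$ and $t$, and freeze the iterate if the epoch stops early. The epoch then depends only on $p$ and the dataset, and $\theta^{(t)}$ is determined by the batches before $t$. In each case the sampling error is a sum of martingale differences.

For a plain average, the squared bounds on these differences sum to at most $4\bar B^2/B$. For the recursive estimator, $\|X^i_{\theta^{(t)}}-X^i_{\theta^{(t-1)}}\|\le\bar B/(2m)$, so the corrections add at most $\bar B^2/(m\lceil B/m\rceil)\le\bar B^2/B$. By Lemma 1, the sampling error exceeds $\omega/2$ with probability at most $2\exp(-B\omega^2/(40\bar B^2))$.

A union bound over the $M\mathcal U$ choices gives failure probability $\beta/(2j^2)$, and these probabilities sum to less than $\beta$. Rounding to the net adds error at most $\omega/4$. The size bound follows from $m=O(1/\nu)$ and, for the net, from $\ln\mathcal U\le d\ln(1+16R\bar L/\omega)$. ∎

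**Lemma 7.** Consider an epoch on an accurate dataset. If the actor stops, condition 1 of Definition 1 holds, and condition 2 holds with slack $\nu/2$. Each move decreases $W_p$ by at least $\nu\alpha/(16U)$. A complete epoch therefore decreases it by at least $8\omega$.

*Proof.* Since $\omega\le\nu/16$,

$$p_iF^i\ge W_p-\nu/2\quad(i\in I),\qquad p_iF^i\le W_p-\nu/8\quad(i\notin I).$$

At a stop, the convex coefficients $\lambda$ of $u$ are supported on $I$ and satisfy $\|\nabla\mathbf J\lambda\|\le\nu/4+\omega\le\nu$.

Now consider a move. For $i\in I$, the minimum-norm property gives $\langle\widehat{\nabla J^i},u/\|u\|\rangle\ge\|u\|>\nu/4$. Since $\alpha\le\nu/(16\bar L)$, the return $J^i$ increases by at least $3\nu\alpha/16-L\alpha^2/2\ge\nu\alpha/8$. Also $p_iF^i\ge1/2$, so $p_i\ge1/(2U)$. Thus $p_iF^i$ decreases by at least $\nu\alpha/(16U)$.

For $i\notin I$, the value $p_iF^i$ increases by at most $\bar L\alpha\le\nu/16$. It stays at least $\nu/16$ below the old $W_p$. ∎

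**Proof of Theorem 2.** Assume that all datasets are accurate. Every search ends, by Lemma 7 and $W_p\ge1$. A search for $p$ with $s$ complete epochs satisfies

$$W_p(\theta_p)\le\min_{\vartheta\in\mathcal L}W_p(\vartheta)+2\omega-8\omega s.\tag{2}$$

Since $\theta_1\in\mathcal L$, condition 3 holds with slack $2\omega$. Hence $\theta_p\in\Theta_\epsilon$.

*Charging samples to gains.* Define the gain of the search by

$$g=\max_{p'\in\mathcal P'}\Big[\min_{\vartheta\in\mathcal L}W_{p'}(\vartheta)-W_{p'}(\theta_p)\Big].$$

The algorithm estimates $g$ to within $2\omega$. So $g\ge2\omega$ if $\theta_p$ is registered, and $g<6\omega$ otherwise. By (2), $g\ge8\omega s-2\omega$.

It follows that a search without registration has $s=0$ and draws no samples. A search with registration draws $s+1$ datasets, and

$$s+1\le\frac{g+2\omega}{8\omega}+1\le\frac g\omega.$$

*Summing the gains.* Each registration decreases $\sum_{p'\in\mathcal P'}\min_{\vartheta\in\mathcal L}W_{p'}(\vartheta)$ by at least its gain. The gains of the registrations therefore sum to at most $nU$, and the algorithm halts.

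Next, $W_{p'}$ is 1-Lipschitz in the return. So a policy registered with gain $g$ has return at least $g$ away from that of every earlier library member. Order the gains as $g_{(1)}\ge g_{(2)}\ge\cdots$. The policies with the $j$ largest gains have $g_{(j)}$-separated returns. With $\delta=\min\{g_{(j)},1\}\in[\omega,1]$, this gives $j\delta\le\ell$. Since $g_{(j)}\le U$, we obtain

$$j\le\ell/\omega,\qquad g_{(j)}\le U\ell/j.$$

The total number of datasets is thus at most

$$1+\frac U\omega\min\big\{n,\ \ell\,(1+\ln(\ell/\omega))\big\}.$$

Lemma 6 now gives the sample bound.

In exhaustive mode, a parameter within $R$ of a registered one has return within $\omega$ of that of a library member. Its gain is at most $\omega$, so it is not registered. Registered parameters are therefore more than $R$ apart, and the same count applies with $\ell^\circ$.

*The output is an $\epsilon$-front.* In the last pass through line 2, the library is fixed and every gain is below $6\omega$. With (2), this gives, for $p,p'\in\mathcal P'$,

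$$W_p(\theta_p)\le\min_{\vartheta\in\mathcal L}W_p(\vartheta)+2\omega\le W_p(\theta_{p'})+8\omega.$$

So all inequalities involving weights hold on $\mathcal P'$ with slack $\nu/2$. Replacing a weight by its representative changes each side by at most $\nu/4$. They therefore hold on $\mathcal P$ with slack $\nu$. ∎

**Proof of Corollary 3.** (a) The hypothesis gives $\ell=\tilde O(\omega^{1-k})$. With a common discount factor, the return is linear in the reward function, so $\mathcal F$ lies in a $k$-dimensional subspace. Its diameter is at most $U$, and comparing volumes gives $N(\delta)\le(1+2U/\delta)^k$. The same count always applies in $\mathbb R^M$.

(b) If $\delta<3\omega$, then $\delta N(\delta)\le3K\omega$. Otherwise, take a $\delta$-separated subset of $\mathcal F$. All but at most $c$ of its points share a connected set with another of its points. For each such point, that set contains points at distances $0,\omega,\dots,\lfloor\delta/(3\omega)\rfloor\omega$ from it. All points obtained in this way are $\omega$-separated. Hence $N(\delta)\le c+3K\omega/\delta$, and $\ell\le c+3K\omega$.

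(c) Here $\ell^\circ=O(R^{-k})=O(\log^k(2/\epsilon))$. ∎

## Appendix B. Proofs of the Lower Bounds

Symbols introduced here are local to this appendix, and constants depend only on $M$. We hide one leaf of a binary tree for each weight. An $\epsilon$-solution will reveal that leaf, and each of its symbols will be costly to learn.

### 1) A smooth search along a tree

Fix $C^\infty$ functions with the following properties.

- $\sigma$ is nondecreasing, vanishes on $(-\infty,0]$, is convex on $(-\infty,\frac12]$, and satisfies $\sigma(s)+\sigma(1-s)=1$.
- $\mu(s)=\int_{-\infty}^s\sigma$. Thus $s-\frac12\le\mu(s)\le\max\{s,0\}$, with equality on the left for $s\ge1$.
- $\chi_1$ is even, nondecreasing on $[0,\infty)$ and 1-Lipschitz. It equals $0$ for $|s|\le1$ and $3$ for $|s|\ge5$.
- $\chi_2$ is nondecreasing. It equals $0$ for $s\le-8$ and $1$ for $s\ge8$, and $\chi_2'\ge1/16$ on $[-1,7]$.
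- $\phi(s)=\sqrt{1+s^2}-1$.

Let $T\ge1$ be an integer with $1+\ln T\le\Lambda^2$, and let $0<\eta_0\le1$. Nodes are strings over $\{+,-\}$ of length at most $T$. Write $u\preceq w$ if $u$ is a prefix of $w$, and write $|w\wedge v|$ for the length of the longest common prefix.

There is one coordinate $y_u$ for each node with $|u|<T$. Put $a_{u\pm}=\pm y_u$ and $a_\emptyset=+\infty$, and define

$$Q(y)=\eta_0\sum_{|u|<T}\phi(y_u)+\sum_{0<|u|<T}\sigma\big(\chi_1(y_u)-\mu(a_u-6)\big).$$

We call the summand of the second sum the *link* of $u$. Each term of $Q$ involves at most two coordinates, and each coordinate occurs in at most four terms. Hence $\|\nabla^2Q\|=O(1)$. Since $Q\ge0$, it follows that $\|\nabla Q\|^2=O(Q)$.

Let $f_\emptyset=1$ and $f_{u\pm}=\sigma(a_u-5)\chi_2(a_{u\pm})$, with $f_w=0$ for $|w|>T$. Put $\varphi_w=f_w-f_{w+}-f_{w-}$. Telescoping gives $\sum_w\varphi_w=1$ and, for each leaf $v$,

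$$h_v(y):=\sum_w|w\wedge v|\,\varphi_w(y)=\sum_{\emptyset\ne u\preceq v}f_u(y)\in[0,T].$$

**Lemma 8.** Let $1\le\Gamma\le\bar\Gamma$ and $\eta=48\bar\Gamma\eta_0$. Suppose that $Q(y)<1/4$ and $\|\nabla(\Gamma Q-\eta h_v)(y)\|\le\eta_0/2$. Then $a_u>7$ for every $u\preceq v$. Moreover, $h_v(y)\ge T-1$ and $Q(y)=Q^*+O(\eta_0)$, where $Q^*\in[0,10\eta_0T]$ depends only on $T$ and $\eta_0$.

*Proof.* Suppose that $|y_u|>1$ for some $u\not\preceq v$, and take a deepest such $u$. The links of its children have nonpositive arguments, so their gradients vanish. Its own link is nondecreasing in $|y_u|$, and $h_v$ does not involve $y_u$. Decreasing $|y_u|$ thus decreases $\Gamma Q-\eta h_v$ at rate at least $\eta_0/\sqrt2$, a contradiction. So $|y_u|\le1$ off the path to $v$, and the links of those nodes have zero value and zero gradient.

Write $a_j$ for $a_u$ when $u$ is the prefix of $v$ of length $j$. The remaining links are $\sigma(\chi_1(a_{j+1})-\mu(a_j-6))$ for $1\le j<T$. The function $h_v$ is nondecreasing in each $a_j$. Suppose that $j$ is the first index with $a_j\le7$.

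- If $a_j<-1$, increase $a_j$. No link increases, so $\Gamma Q-\eta h_v$ decreases at rate at least $\eta_0/\sqrt2$.
- If $-1\le a_j\le7$, increase $a_j$ at unit speed, and also $a_{j-1}$ if $j\ge2$. No link has positive derivative, because $\chi_1'(a_{j-1})=0$ and $\chi_1'(a_j)\le1=\mu'(a_{j-1}-6)$. The derivative of $\Gamma Q-\eta h_v$ is at most $2\Gamma\eta_0-\eta/16\le-\eta_0$, along a direction of norm at most $\sqrt2$.

Both cases contradict the gradient bound, so every $a_j>7$.

The remaining links now equal $\sigma(9.5-a_j)$. Since $Q<1/4$, we have $a_j>9$ for $j<T$. Hence $h_v=T-1+\chi_2(a_T)$ near $y$. No $a_j$ exceeds $10$, since its partial derivative would then be $\Gamma\eta_0\phi'(a_j)>\eta_0/2$. With $q(a)=\eta_0\phi(a)+\sigma(9.5-a)$, we have

$$Q(y)=\sum_{u\not\preceq v}\eta_0\phi(y_u)+\sum_{j<T}q(a_j)+O(\eta_0).$$

The function $\eta_0\phi$ on $[-1,1]$ and the function $q$ on $[9,10]$ are $\Omega(\eta_0)$-strongly convex. Each summand therefore exceeds its minimum on that interval by at most $O(1/\eta_0)$ times its squared derivative. These squared derivatives sum to at most $\eta_0^2/4$. The claim follows with $Q^*=(T-1)\min_{[9,10]}q$. ∎

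To obtain a bounded score, we also place the nodes far apart in an auxiliary space. With orthonormal vectors $e_u$, define

$$z_w=\sum_{\emptyset\ne u\preceq w}\big(\Lambda+\sqrt{|w|-|u|}\big)e_u,\qquad Z(y)=\sum_w\varphi_w(y)z_w.$$

**Lemma 9.** There is an absolute constant $A_1\ge1$ such that the following hold.

(a) If $Q(y)<1$, then $\Lambda+\|DZ(y)\|+\|D^2Z(y)\|\le A_1\Lambda$. Also $1+\|Z(y)-z_w\|\le A_1\Lambda$, unless $\varphi_w$ vanishes near $y$.

(b) Uniformly in $z$, we have $\sum_w\exp\big(-8\mu(\|z-z_w\|-A_1\Lambda)\big)=O(1)$.

*Proof.* (a) Call $w$ *open* if $a_w\ge5$. If a child of $u\ne\emptyset$ is open, then $\chi_1(y_u)=3$, and $Q<1$ forces $a_u>8$. Two siblings cannot both be open. The open nodes are therefore the prefixes of one node $t$, and every proper prefix $u$ of $t$ has $a_u>8$.

Let $w$ have tree distance more than 2 from $t$.

- If $w\preceq t$, then $f$ equals $1$ at $w$ and at its child toward $t$, and equals $0$ at its other child.
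- Otherwise $w$ is not open, so $f$ vanishes at its children. Also $f_w=0$, because either its parent is not open or $a_w<-8$.

The inequalities used are strict, so in both cases $\varphi_w=0$ near $y$. Locally, then, $Z=z_t+\sum_w\varphi_w(z_w-z_t)$, with the sum over at most ten nodes within distance 2 of $t$. Each $\varphi_w$ is bounded together with its first two derivatives. Adjacent nodes satisfy $\|z_w-z_{w'}\|^2\le\Lambda^2+\sum_{i=1}^T1/i\le2\Lambda^2$. This proves (a).

(b) If $w$ and $w'$ have tree distance $j$, one of them has $l\ge j/2$ prefixes not shared with the other. Hence

$$\|z_w-z_{w'}\|^2\ge\sum_{i=0}^{l-1}(\Lambda^2+i)\ge\frac{\Lambda^2j}4+\frac{j^2}8\ge\frac{(\Lambda\sqrt j+j)^2}{16}.$$

Choose $w'$ with $z_{w'}$ nearest to $z$. Then $\|z-z_w\|\ge(\Lambda\sqrt j+j)/8$. For $\sqrt j\ge8(A_1+1)$, the summand for $w$ is at most $e^{-j}$. At most $3\cdot2^{j-1}$ nodes have distance $j$ from $w'$, so the sum is bounded. ∎

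### 2) The MOMDPs and the proof of Theorem 4(a)

Let $x$ range over the hyperplane $\{x\in\mathbb R^M:\sum_ix_i=0\}$. Put

$$\xi_i(p)=-\ln p_i+\frac1M\sum_j\ln p_j,\qquad x^k=\xi(p^k)/\delta.$$

The map $\xi$ is Lipschitz on $\mathcal W\cap[\frac12,1]^M$. Its inverse, $p_i=\exp(\min_j\xi_j-\xi_i)$, is 2-Lipschitz in $\ell_\infty$. The points $x^k$ are therefore at least $1/2$ apart. Fix further smooth functions as follows.

- $E\ge2$ is nondecreasing, is constant near $\pm\infty$, and equals $E(0)e^s$ on $[-2M,2]$.
- $\chi_3$ is nondecreasing, equals $s$ on $[0,\frac14]$, and is constant on $[\frac12,\infty)$.
- $\chi_4$ takes values in $[0,1]$, equals $1$ on $[0,\frac14]$, and vanishes on $[\frac12,\infty)$.
- $b$ takes values in $[0,1]$, equals $1$ for $\|x\|\le\frac18$, and vanishes for $\|x\|\ge\frac15$.

For a sufficiently small constant $c_1\le1/32$, set

$$\bar\Gamma=64E(0),\qquad\eta_0=2A_1\Lambda\nu,\qquad\eta=48\bar\Gamma\eta_0,\qquad T=\lfloor c_1\delta/\eta\rfloor.$$

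If $A$ is large enough, then $T\ge1$. Hence $\nu\le\eta\le\eta T\le c_1\delta$, and $1+\ln T\le\Lambda^2$.

The policy parameter is $\theta=(x,\Lambda y,z)$, and $\theta_1=(0,0,Z(0))$. Define

$$\begin{aligned}
\Pi&=Q(y)+\|z-Z(y)\|^2,\\
G^i&=E(\delta x_i)\big(1+16\chi_3(\Pi)\big),\\
D_{k,w}&=b(x-x^k)\,\chi_4(\Pi)\,\varphi_w(y),\\
S_{k,w}&=\exp\Big(-\sqrt{1+\|x-x^k\|^2}-8\mu(\|z-z_w\|-A_1\Lambda)\Big).
\end{aligned}$$

By Lemma 9(a), the first two $\theta$-derivatives of $\Pi$ are bounded on $\{\Pi<1\}$. So $G^i$ and $D_{k,w}$ are bounded everywhere, together with their first two derivatives.

The same lemma gives $S_{k,w}\ge e^{-2}$ on the support of $D_{k,w}$. Choose a constant $A_2$ such that $D_{k,w}$ and its first two derivatives have norm at most $A_2S_{k,w}/2$. The first two derivatives of $\log S_{k,w}$ are bounded. Lemma 9(b) and the separation of the $x^k$ give $\sum_{k,w}S_{k,w}=O(1)$.

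The actions are the triples $(k,w,\pm)$, the indices $i\in[M]$, and one null action. In both states, let

$$\pi_\theta(k,w,\pm)=c_0(A_2S_{k,w}\pm D_{k,w}),\qquad\pi_\theta(i)=c_0G^i.$$

The constant $c_0$ is small enough to leave probability at least $1/2$ for the null action. The first two derivatives of each probability are bounded by a constant times that probability. This gives Assumptions 2(a) and 3.

The states are $0$ and $1$, and the initial state is $0$. The rewards are $r^i(s,a)=(s+\mathbf 1[a\ne i])/c_0$. A member of the family is indexed by leaves $v^1,\dots,v^n$. From either state, action $(k,w,\pm)$ leads to state $1$ with probability

$$\tfrac12\pm\eta\,|w\wedge v^k|\in[\tfrac14,\tfrac34],$$

and every other action does so with probability $1/2$. Thus Assumption 1 holds.

Put $\Xi=\chi_4(\Pi)\sum_kb(x-x^k)h_{v^k}(y)\in[0,T]$. For $t\ge2$, we have $\Pr(s_t=1)=\frac12+2c_0\eta\Xi$. With $\gamma^i=\frac12$, this gives $J^i=\frac5{4c_0}+\eta\Xi-G^i$. Taking $J^i_{\rm ub}=\frac5{4c_0}+\eta T$, we obtain

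$$F^i=G^i+\eta(T-\Xi)\in[2,O(1)].$$

Finally, $J^i$ is a combination of the action probabilities with bounded coefficients, and $\sum_a\|\nabla^2\pi_\theta(a)\|=O(1)$. This gives Assumption 2(b). ∎

### 3) Solutions reveal the leaves: proof of Theorem 4(b)

Let $\theta$ be an $\epsilon$-solution for $p=p^k$, with multiplier $\lambda$. Put $F_\lambda=\sum_i\lambda_iF^i$, so that $\|\nabla F_\lambda(\theta)\|\le\nu$.

*The cutoffs are inactive.* Condition 3 gives $W_p(\theta)\le E(0)+\eta T+\nu\le2E(0)$. Hence $G^i\le4E(0)$ for all $i$, which implies $\delta x_i\le\ln4$. The $x_i$ sum to zero, so also $\delta x_i>-2M$. Some $x_i$ is nonnegative, so $1+16\chi_3(\Pi)\le4$, and therefore $\Pi\le3/16$.

*The weight determines $x$.* Suppose that $\lambda_i=0$ for some $i$, and choose $j$ with $\lambda_j\ge1/M$. Increase $x_j$ and decrease $x_i$ at unit speed. The derivative of $F_\lambda$ is at least $2\delta/M-O(\eta T)$. For small $c_1$ this exceeds $\sqrt2\nu$, a contradiction.

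So every $\lambda_i$ is positive. By condition 2, the numbers $p_iG^i\ge1$ differ by at most $\nu+\eta(T-\Xi)$, and so do their logarithms. Up to a common constant, these logarithms are $\delta x_i-\xi_i(p)$, which sum to zero. Hence

$$\|\delta x-\xi(p)\|_\infty\le\nu+\eta(T-\Xi)\le2c_1\delta.\tag{3}$$

For small $c_1$, this gives $\|x-x^k\|<1/8$.

*The leaf determines $y$.* With $x$ fixed, we have near $\theta$

$$F_\lambda=\text{const}+\Gamma\Pi-\eta h_{v^k},\qquad\Gamma=16\sum_i\lambda_iE(\delta x_i)\in[1,\bar\Gamma].$$

The gradient in $z$ shows that $\|z-Z(y)\|\le\nu$. For a unit vector $e$, the direction $(0,\Lambda e,DZ(y)e)$ has norm at most $A_1\Lambda$ and preserves $z-Z(y)$ to first order. Therefore

$$\|\nabla_y(\Gamma Q-\eta h_{v^k})\|\le A_1\Lambda\nu=\eta_0/2.$$

Lemma 8 applies. In particular, **following the signs of $y$ from the root spells out $v^k$**.

Lemma 8 also gives $T-\Xi\le1$ and $\Pi=Q^*+O(\eta)$. The first inequality in (3) now shows that $\delta x=\xi(p^k)+O(\eta)$. Thus

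$$F^i(\theta)=E(0)(1+16Q^*)\,e^{\xi_i(p^k)}+O(\Lambda\nu).$$

The leading term does not depend on the leaves, and it is bi-Lipschitz in $p^k$. ∎

### 4) The cost of the leaves: proof of Theorem 4(c)

Draw the leaves independently and uniformly. By the preceding step, the learner's output determines an estimate of $v^k$ that is correct with probability at least $3/4$.

For $0\le j<T$, let $N_{k,j}$ count the transitions whose action is $(k,w,\pm)$ with $|w\wedge v^k|=j$. No transition is counted twice. Put $n_0=\lfloor1/(512\eta^2)\rfloor\ge1$. We show that $\mathbb EN_{k,j}\ge n_0/16$.

Fix $k$ and $j$. Call a transition *deep* if its action is $(k,w,\pm)$ with $|w|>j$ and $|w\wedge v^k|\ge j$. Stop the experiment at the $n_0$-th deep transition, or when the learner halts if that happens first. Let $\mathbb P$ be the joint law of the leaves, the learner's randomness and the stopped transcript.

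Let $\mathbb P_0$ be the corresponding law when the kernel uses $\min\{|w\wedge v^k|,j\}$ in place of $|w\wedge v^k|$. Under $\mathbb P_0$, the last $T-j$ symbols of $v^k$ are uniform and independent of everything else.

The two kernels differ only on deep transitions. Under $\mathbb P_0$, given everything except those symbols, the excess $|w\wedge v^k|-j$ of a deep transition is at least $l$ with probability at most $2^{-l}$. Its second moment is thus at most $\sum_{l\ge1}(2l-1)2^{-l}=3$.

Bernoulli laws with means $s,s'\in[\frac14,\frac34]$ have divergence at most $\frac{16}3(s-s')^2$. The chain rule and Pinsker's inequality give

$$\mathrm{KL}(\mathbb P_0\|\mathbb P)\le16n_0\eta^2\le\tfrac1{32},\qquad\mathrm{TV}(\mathbb P_0,\mathbb P)\le\tfrac18.$$

Consider the event that one of the following occurs:

- There are $n_0$ deep transitions, and at least half of them have $w_{j+1}\ne v^k_{j+1}$.
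- The learner halts earlier, and its estimate of $v^k_{j+1}$ is wrong.

By independence, this event has $\mathbb P_0$-probability at least $1/2$. Its $\mathbb P$-probability is therefore at least $3/8$. The second alternative has $\mathbb P$-probability at most $1/4$. So $N_{k,j}\ge n_0/2$ with probability at least $1/8$, as required.

Summing over $k$ and $j$, the budget is at least

$$\frac{nTn_0}{16}=\Omega\Big(\frac{n\delta}{\eta^3}\Big)=\Omega\Big(\frac{n\delta}{\Lambda^3\epsilon^{3/2}}\Big).\qquad∎$$

**Proof of Corollary 5.** Choose $\mathcal P$ and $\delta$ with $n\delta\ge\ell_{\mathcal Q}/2$. Theorem 4(c) gives the sample bound, so it remains to bound $\ell$.

For every $s\le1$, an $s$-separated subset of $\mathcal P$ has at most $\ell_{\mathcal Q}/s$ points. If $s$ exceeds a large constant times $\Lambda\nu$, Theorem 4(b) shows that $s$-separated returns come from $\Omega(s)$-separated weights. Hence $sN(s)=O(\ell_{\mathcal Q})$. For smaller $s\ge\omega$, each weight contributes $O((\Lambda\nu/\omega)^M)=\tilde O(1)$ returns. Hence $sN(s)=\tilde O(n\nu)=\tilde O(\ell_{\mathcal Q})$. ∎
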